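# A Mann averaging matrix that accelerates extrapolated parallel projections

Claude

*Autonomous unpublished manuscript*

We construct one averaging matrix and one sequence of caps on the extrapolation parameter, both independent of the problem, with which Mann's mean value process accelerates the extrapolated parallel projection method. For every consistent finite family of closed convex sets in a Hilbert space, with exact projections and fixed weights, the least mean squared distance to the sets over the first $n$ means is at most $n^{-2+o(1)}$. The exponent is optimal when the dimension is unrestricted. Under linear regularity with constant $\kappa$, the error bound is halved every $\kappa^{1+o(1)}$ iterations. By contrast, with relaxations bounded away from zero, the uncapped method remains of worst-case order no better than $1/n$ under geometric averages and positive moving averages.

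## 1. INTRODUCTION

Let $(S_i)_{i\in I}$ be a finite family of closed convex subsets of a real Hilbert space $\mathcal H$ whose intersection $S$ is nonempty. Denote their projectors by $(R_i)_{i\in I}$ and fix strictly positive weights $(\omega_i)_{i\in I}$ with sum $1$. Set

$$
Gx=\sum_{i\in I}\omega_i(x-R_ix),\qquad D(x)=\sum_{i\in I}\omega_i\|x-R_ix\|^2,\qquad L(x)=\frac{D(x)}{\|Gx\|^2},\tag{1}
$$

with $L=1$ on $S$. Pierra's extrapolated method [20] iterates the operator $T=\mathrm{Id}-LG$, which belongs to the class

$$
\mathfrak T=\big\{T\colon\mathcal H\to\mathcal H\mid(\forall(x,z)\in\mathcal H\times\operatorname{Fix}T)\ \ \langle z-Tx\mid x-Tx\rangle\le0\big\}.
$$

Although $L$ can be very large, the orbits tend to zig-zag [6, 20]. The standard guarantee is the same as without extrapolation: the least residual $D$ over $n$ iterations is $O(1/n)$.

Combettes and Pennanen [8] proposed to apply such operators to Mann means [16]

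$$
\overline x_n=\sum_{k=0}^n\alpha_{n,k}x_k,\tag{2}
$$

where $A=[\alpha_{n,k}]$ is lower triangular and row stochastic. They proved convergence for the matrices they call concentrating, and argued that averaging should reduce zig-zagging. Their analysis gives no rate. The framework was extended in [7], but to our knowledge it has not been determined whether averaging can improve the order of convergence of Pierra's method.

We show that it can. The algorithm is

$$
(\forall n\in\mathbb N)\quad x_{n+1}=T_{h_n}\overline x_n+e_n,\qquad\text{where}\quad T_h=\mathrm{Id}-\min\{h,L\}\,G.\tag{3}
$$

Here $h_n\ge1$ is a prescribed cap and $e_n$ is an error. Each $T_h$ lies in $\mathfrak T$, so (3) is an instance of [8, Eq. (10)]. When $e_n\equiv0$, it is also the extrapolated algorithm [8, Eq. (32)] with relaxations $\lambda_n=\min\{1,h_n/L(\overline x_n)\}$. We construct a single pair $(A,(h_n)_{n\ge0})$ such that, for $e_n\equiv0$,

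$$
\min_{0\le k\le n}D(\overline x_k)\le\frac{d_S(x_0)^2}{n^{2-o(1)}},\tag{4}
$$

where $d_S$ is the distance to $S$. The $o(1)$ term is independent of the space, the sets, their number, and the weights. If $d_S^2\le\kappa^2D$ on the relevant ball, the same algorithm converges linearly and needs $\kappa^{1+o(1)}$ iterations per halving, in place of the usual $O(\kappa^2)$. It does not use $\kappa$. These results also cover proximity operators, and Polyak's step for smooth convex functions with known minimum value.

Both unbounded extrapolation and the design of the matrix matter. No matrix improves on the order $1/n$ if the extrapolation is bounded. With relaxations bounded away from zero, the uncapped method also keeps this order under the geometric averages and positive moving averages given as examples in [8].

The order $1/n^2$ is of course attained by methods of other kinds. Nesterov's method [19] extrapolates between iterates, and Lan's level method [13] aggregates cuts from past iterations. In (3) the operators have no memory, no step goes beyond Pierra's, and the past enters only through fixed convex coefficients.

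Geometric descent [5] also uses convex combinations of long gradient steps, but its steps are not limited by $L$. Barré, Taylor, and d'Aspremont [3] use Polyak's step to adapt a momentum parameter. Without memory, Polyak's method has worst-case order $1/n$ [10]. For gradient descent with predetermined steps, the best order is $n^{-\log_2(1+\sqrt2)}$ [1, 11, 21]. Capped Polyak steps appear in [2].

Our construction takes a long step only at a point where the gradient has first been made small by an approximate proximal step. That proximal step is computed by the same procedure at a smaller scale. Each layer is an accelerated inexact proximal method in the spirit of [9, 14, 17], and we borrow the averaging pattern of [5]. Recursion over step sizes is used for a different purpose in [12].

The results concern orders of complexity. The constants are very large, and (4) bounds the best mean, which is observable, rather than the last one. We do not know whether the $o(1)$ term can be removed, or whether the caps can be dispensed with while keeping $A$ fixed.

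The matrix is built in Section 2 and analyzed in Section 3. Section 4 contains applications and Section 5 contains the lower bounds.

## 2. NESTED AVERAGING MATRICES

In Sections 2 and 3, $G\colon\mathcal H\to\mathcal H$ and $L\colon\mathcal H\to[1,+\infty[$ are any mappings such that, with $D=L\|G\|^2$,

$$
S=\{x\in\mathcal H\mid Gx=0\}\neq\varnothing\quad\text{and}\quad(\forall(x,z)\in\mathcal H\times S)\ \ \langle x-z\mid Gx\rangle\ge D(x).\tag{5}
$$

The set $S$ is closed and convex, since it is the set of points $z$ that satisfy this inequality for every $x$. For $h\ge1$, (5) implies that $T_h\in\mathfrak T$. Expanding the square gives

$$
(\forall(x,z)\in\mathcal H\times S)\quad\|T_hx-z\|^2\le\|x-z\|^2-D(x).\tag{6}
$$

Rather than list the entries of $A$, we describe a procedure that only forms convex combinations and evaluates the operators $T_h$.

**DEFINITION 2.1.** Fix integers $M\ge2$ and $K\ge2$. Set $\theta=1/M$ and $\tau_l=M^{2l}/2$ for $l\in\mathbb N$. Given $(x,w)\in\mathcal H^2$, the *routine of depth* $l$ starts from $y_0=z_0=w$, performs the following steps for $k=0,\dots,K-1$, and returns $\mathsf P_l(x,w)=y_K$. If $l=0$,

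$$
y_{k+1}=\tfrac23x+\tfrac13T_1y_k.\tag{7}
$$

If $l\ge1$,

$$
\begin{cases}
u_k=(y_k+\theta z_k)/(1+\theta)\\
y_{k+1}=\mathsf P_{l-1}\big(\theta^2x+(1-\theta^2)u_k,\ y_k\big)\\
z_{k+1}=(1-\theta)z_k+\theta\big(\tfrac23x+\tfrac13T_{2\tau_l}y_{k+1}\big).
\end{cases}\tag{8}
$$

Including its recursive calls, this routine makes $K+\cdots+K^{l+1}\le2K^{l+1}$ evaluations.

**DEFINITION 2.2.** For an integer $j\ge1$, set

$$
M=(j+2)^j,\qquad\Theta=16^jM,\qquad\delta=(2\Theta M^{2j})^{-2},\qquad K=\lceil8M\ln(2M/\delta)\rceil.\tag{9}
$$

The *cycle of order* $j$ with input $v$ first sets $w=T_1v$. Then, for $l=0,\dots,j-1$ in turn, it performs the update $w\leftarrow\mathsf P_l(w,w)$ exactly $2\Theta M^{j-l+1}$ times. Each such update is called a *block* of depth $l$. The output is the final value of $w$.

Denote by $N_j$ the number of evaluations in this cycle, and set

$$
\nu_j=2^jN_j,\qquad\mu_j=M^j=(j+2)^{j^2},\qquad\mu_0=1.
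$$

**DEFINITION 2.3.** Arrange the pairs $(j,r)$ of strictly positive integers by increasing value of $r\nu_j$, breaking ties by $j$. Starting from $x_0$, run one cycle of order $j$ for each pair in turn, the output of a cycle being the input of the next. Number the evaluations from $0$ and write the $n$th one as $x_{n+1}=T_{h_n}\overline x_n$.

By (7) and (8), $\overline x_n$ is a convex combination of $(x_k)_{0\le k\le n}$ whose coefficients depend only on $n$. They form the $n$th row of the *nested matrix* $A$.

From now on, (3) is understood with this matrix and these caps. Interleaving runs of different lengths in this way is a familiar device; see [15].

After its first evaluation, a cycle uses only its own iterates. Hence each column of $A$ has finitely many nonzero entries, and $A$ is regular in the sense of [8, Eq. (13)]. A cycle of order $j$ stores only $O(j)$ vectors.

**LEMMA 2.4.** *There exists an absolute constant $C\ge1$ such that the increasing function*

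$$
\vartheta\colon[1,+\infty[\ \to\mathbb R\colon t\mapsto C\exp\Big(C\sqrt{\ln t\,\ln(2+\ln t)}\Big)\tag{10}
$$

*satisfies $\nu_{j+1}\le\mu_j\vartheta(\mu_j)$ for every $j\ge0$. Moreover, for every $j\ge1$, we have $\mu_j\le\nu_j$, and the first $n$ evaluations contain at least $\lfloor n/\nu_j\rfloor$ complete cycles of order $j$.*

*Proof.* Let $j\ge1$. Since $K\ge2M$,

$$
M^j\le N_j\le1+\sum_{l=0}^{j-1}4\Theta M^{j-l+1}K^{l+1}\le9\Theta M^{j+2}(K/M)^j.
$$

By (9), $K/M=O(j^2\ln(j+2))$. Therefore $\ln(\nu_j/\mu_j)=O(j\ln(j+2))$. The same estimate holds for $\ln(\mu_{j+1}/\mu_j)$, and hence for $\ln(\nu_{j+1}/\mu_j)$. As $j\le\ln\mu_j$,

$$
\big(j\ln(j+2)\big)^2=\ln\mu_j\,\ln(j+2)\le\ln\mu_j\,\ln(2+\ln\mu_j).
$$

This proves the first claim for $j\ge1$. Taking $C\ge\nu_1$ covers $j=0$.

Finally, the pairs with $r\nu_j\le n$ come first in the schedule. Their cycles use $\sum_{j\ge1}\lfloor n/\nu_j\rfloor N_j\le n\sum_{j\ge1}2^{-j}=n$ evaluations. ∎

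## 3. CONVERGENCE ANALYSIS

The rates will be obtained under the following assumption.

**CONDITION 3.1.** *There exists a differentiable convex function $f\colon\mathcal H\to\mathbb R$ such that $\min f=0$, $G=\nabla f$ is nonexpansive, and $D\le2f$.*

In this case $S=\operatorname{Argmin}f$ and $\|\nabla f\|\le d_S$. Moreover, $\mathrm{Id}-\nabla f$ is nonexpansive by the Baillon–Haddad theorem [4, Cor. 18.17].

We call *free routine* the routine of Definition 2.1 with each $T_h$ replaced by $\mathrm{Id}-h\nabla f$. The key estimate shows that it solves a proximal problem while every one of its steps has a small value of $h\|\nabla f\|^2$.

**LEMMA 3.2.** *Suppose that Condition 3.1 holds, that $0<\delta\le(150M)^{-1/2}$, and that $K\ge8M\ln(2M/\delta)$. Take $l\in\mathbb N$ and $(x,w)\in\mathcal H^2$, and set*

$$
\tau=\tau_l,\qquad F=f+\frac{\|\cdot-x\|^2}{2\tau},\qquad s=\sqrt\tau\,\|\nabla F(w)\|+\frac{\|w-x\|}{\sqrt\tau}.
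$$

*Then the free routine of depth $l$ with input $(x,w)$ has the following properties.*

(i) *Its output $y_K$ satisfies $\|\nabla F(y_K)\|\le\delta\|\nabla F(w)\|$.*

(ii) *Every evaluation $y\mapsto y-h\nabla f(y)$ that it makes, including those in recursive calls, satisfies*

$$
h\|\nabla f(y)\|^2\le32M^2\,256^l s^2\quad\text{and}\quad\|y-w\|\le8\cdot16^l\sqrt\tau\,s.\tag{11}
$$

*Proof.* Let $p$ be the minimizer of $F$, and set $\Phi=F-F(p)$ and $g_k=\nabla F(y_k)$. Since $F$ is $1/\tau$-strongly convex, we have, for every $y\in\mathcal H$,

$$
\frac{\|y-p\|^2}{2\tau}\le\Phi(y)\le\frac\tau2\|\nabla F(y)\|^2,\qquad\langle\nabla F(y)\mid y-p\rangle\ge\Phi(y)+\frac{\|y-p\|^2}{2\tau}.\tag{12}
$$

In particular, $\|w-p\|\le\tau\|g_0\|$. Note also that

$$
\tfrac23x+\tfrac13\big(y-2\tau\nabla f(y)\big)=y-\tfrac23\tau\nabla F(y).\tag{13}
$$

We argue by induction on $l$.

*Depth $0$.* Here $\tau=1/2$, and the mapping in (13) is $1/3$-Lipschitz with fixed point $p$. Hence $\|g_k\|=3\|y_k-y_{k+1}\|\le3^{-k}\|g_0\|$, which gives (i). Furthermore, $\|y_k-w\|\le2\|w-p\|\le2\tau\|g_0\|$, so $\|y_k-x\|\le2\sqrt\tau s$. Therefore

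$$
\sqrt\tau\|\nabla f(y_k)\|\le\sqrt\tau\|g_k\|+\|y_k-x\|/\sqrt\tau\le3s,
$$

and (ii) follows.

*Depth $l\ge1$, proof of* (i). Set $\tau'=\tau_{l-1}=\theta^2\tau$. The $k$th recursive call has center $x'_k=\theta^2x+(1-\theta^2)u_k$ and objective $F_k=f+\|\cdot-x'_k\|^2/(2\tau')$. We have

$$
\nabla F_k(y)=\nabla F(y)+(1-\theta^2)(y-u_k)/\tau'.\tag{14}
$$

Write $\zeta_k=\nabla F_k(y_{k+1})$ and define

$$
V_k=\Big(1-\frac\theta2\Big)\Phi(y_k)+\frac{3}{4\tau}\|z_k-p\|^2+\frac{\tau'}2\|g_k\|^2.
$$

By (8) and (13), $z_{k+1}=(1-\theta)z_k+\theta y_{k+1}-\frac23\theta\tau g_{k+1}$. Expanding the square and using the convexity of $\|\cdot\|^2$, we obtain

$$
\begin{aligned}
\frac3{4\tau}\|z_{k+1}-p\|^2\le{}&\frac{3(1-\theta)}{4\tau}\|z_k-p\|^2+\theta\Big(\frac3{4\tau}\|y_{k+1}-p\|^2-\langle g_{k+1}\mid y_{k+1}-p\rangle\Big)\\
&-(1-\theta)\theta\langle g_{k+1}\mid z_k-y_{k+1}\rangle+\frac{\tau'}3\|g_{k+1}\|^2.
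\end{aligned}\tag{15}
$$

By (12), the term in large parentheses is at most $-\Phi(y_{k+1})/2$. Next, the definition of $u_k$ gives

$$
\theta(z_k-y_{k+1})=(1+\theta)(u_k-y_{k+1})-(y_k-y_{k+1}),
$$

while (14) gives $(1-\theta^2)(u_k-y_{k+1})=\tau'(g_{k+1}-\zeta_k)$. Thus, by the convexity of $F$,

$$
-(1-\theta)\theta\langle g_{k+1}\mid z_k-y_{k+1}\rangle\le(1-\theta)\big(\Phi(y_k)-\Phi(y_{k+1})\big)-\tau'\|g_{k+1}\|^2+\tau'\langle g_{k+1}\mid\zeta_k\rangle.
$$

Insert these bounds in (15). Since $\langle g_{k+1}\mid\zeta_k\rangle\le\|g_{k+1}\|^2/6+3\|\zeta_k\|^2/2$ and $1-\theta\le(1-\theta/2)^2$, we get

$$
V_{k+1}\le(1-\theta/2)V_k+\tfrac32\tau'\|\zeta_k\|^2.\tag{16}
$$

It remains to bound $\zeta_k$. From (12) and $\theta\le1/2$,

$$
\|y_k-p\|^2\le\tfrac83\tau V_k,\qquad\|z_k-p\|^2\le\tfrac43\tau V_k,\qquad\tau'\|g_k\|^2\le2V_k.\tag{17}
$$

As $y_k-u_k=\theta(y_k-z_k)/(1+\theta)$, it follows from (14) and (17) that

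$$
\frac{\|y_k-u_k\|}{\sqrt{\tau'}}\le\frac{\|y_k-z_k\|}{\sqrt\tau}\le3\sqrt{V_k}\qquad\text{and}\qquad\sqrt{\tau'}\,\|\nabla F_k(y_k)\|\le5\sqrt{V_k}.\tag{18}
$$

The induction hypothesis (i) then yields $\tau'\|\zeta_k\|^2\le25\delta^2V_k$. Since $\delta^2\le\theta/150$, (16) becomes $V_{k+1}\le(1-\theta/4)V_k$. By (12), $V_0\le2\tau\|g_0\|^2$. Consequently,

$$
\|g_K\|^2\le2V_K/\tau'\le4M^2e^{-K/(4M)}\|g_0\|^2\le\delta^2\|g_0\|^2.
$$

*Depth $l\ge1$, proof of* (ii). For every $k$, we have $V_k\le2\tau\|g_0\|^2\le2s^2$. Thus (17) gives

$$
\|y_k-w\|\le4\tau\|g_0\|\le4\sqrt\tau s,\qquad\|y_k-x\|\le4\sqrt\tau s,\tag{19}
$$

and

$$
\sqrt\tau\|\nabla f(y_k)\|\le\sqrt\tau\|g_k\|+\|y_k-x\|/\sqrt\tau\le2Ms+4s\le4Ms.
$$

This proves (11) for the evaluations made at depth $l$, where $h=2\tau$.

For the $k$th recursive call, $y_k-x'_k=\theta^2(y_k-x)+(1-\theta^2)(y_k-u_k)$. By (18) and (19), the quantity corresponding to $s$ is

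$$
\sqrt{\tau'}\|\nabla F_k(y_k)\|+\frac{\|y_k-x'_k\|}{\sqrt{\tau'}}\le5\sqrt2\,s+4\theta s+3\sqrt2\,s\le16s.
$$

The induction hypothesis (ii) gives the first inequality in (11) for the evaluations in this call. It also gives $\|y-y_k\|\le8\cdot16^l\theta\sqrt\tau s\le4\cdot16^l\sqrt\tau s$. Together with (19), this yields the second inequality. ∎

The next fact about the proximal point algorithm is classical. We include the short proof.

**LEMMA 3.3.** *Suppose that Condition 3.1 holds. Let $p_{k+1}=\operatorname{prox}_{\sigma_kf}p_k$, where $\sigma_k>0$, and set $t_k=\sigma_0+\cdots+\sigma_{k-1}$. Then $t_k\|\nabla f(p_k)\|\le d_S(p_0)$.*

*Proof.* Take $z\in S$ and set $g_k=\nabla f(p_k)$, so that $p_{k+1}=p_k-\sigma_kg_{k+1}$. The monotonicity of $\nabla f$ gives $\|g_{k+1}\|\le\|g_k\|$. By convexity,

$$
\begin{aligned}
f(p_{k+1})&\le f(p_k)-\sigma_k\|g_{k+1}\|^2,\\
\|p_{k+1}-z\|^2&\le\|p_k-z\|^2-2\sigma_kf(p_{k+1})-\sigma_k^2\|g_{k+1}\|^2.
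\end{aligned}
$$

Hence $t_k^2\|g_k\|^2+2t_kf(p_k)+\|p_k-z\|^2$ is nonincreasing in $k$. ∎

We now return to the actual algorithm. By (6), if the inputs of a routine or a cycle lie in a closed ball centered at a point of $S$, so does every point that it generates. In particular, blocks and cycles do not increase $d_S$.

The next proposition shows that the first step to be shortened by $L$ certifies a small residual.

**PROPOSITION 3.4.** *Suppose that Condition 3.1 holds. Let $v'$ be the output of a cycle of order $j$ with input $v$, and set $d=d_S(v)$. Then there exists a point $y$, which is either $v'$ or a point at which the cycle makes an evaluation, such that*

$$
D(y)\le d^2/\mu_j^2\quad\text{and}\quad d_S(v')\le d_S(y)+d/4.\tag{20}
$$

*Proof.* The parameters (9) satisfy the assumptions of Lemma 3.2. Let $w_0=T_1v,w_1,\dots,w_m=v'$ be the successive values of $w$. Set $\sigma_k=\tau_l$ if the block leading from $w_k$ to $w_{k+1}$ has depth $l$, and define $t_k$ as in Lemma 3.3. The blocks of depth $l$ contribute $\Theta M^{j+l+1}$ to this sum. Therefore

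$$
\Theta M^{2j}\le t_m\le2\Theta M^{2j}=\delta^{-1/2}.
$$

Call an evaluation $T_hy$ *shortened* if $L(y)<h$.

Suppose that none is shortened in the first $k\ge1$ blocks. These blocks then coincide with free routines. Lemma 3.2(i) and (12) give, for $q<k$,

$$
\|w_{q+1}-\operatorname{prox}_{\sigma_qf}w_q\|\le\sigma_q\delta\|\nabla f(w_q)\|\le\sigma_q\delta d.
$$

Let $(p_q)$ be the exact proximal sequence started at $w_0$. Proximity operators are nonexpansive, so $\|w_k-p_k\|\le t_k\delta d\le d/t_k$. By Lemma 3.3,

$$
\|\nabla f(w_k)\|\le2d/t_k.\tag{21}
$$

If no evaluation in the cycle is shortened, take $y=v'$. By convexity and (21),

$$
D(y)\le2f(y)\le2\|\nabla f(y)\|\,d_S(y)\le4d^2/t_m\le d^2/\mu_j^2.
$$

Otherwise, let $T_hy$ be the first shortened evaluation. Suppose that it occurs in the block starting at $w_k$, and let $l$ be the depth of that block. Since $L\ge1$, we have $1\le l\le j-1$, and hence $t_k\ge\Theta M^{j+l}$. Up to this evaluation, the block agrees with the free routine with input $(w_k,w_k)$. By (21), Lemma 3.2(ii) applies to $(y,h)$ with

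$$
s=\sqrt{\tau_l}\,\|\nabla f(w_k)\|\le\frac{\sqrt2\,d}{\Theta\mu_j}.
$$

Recalling that $\Theta=16^jM$, we deduce that

$$
D(y)=L(y)\|\nabla f(y)\|^2\le h\|\nabla f(y)\|^2\le64\cdot256^{\,l-j}\,d^2/\mu_j^2\le d^2/\mu_j^2
$$

and

$$
\|y-w_k\|\le8\cdot16^{\,l-j}M^{\,l-j-1}d\le d/4.
$$

Since $d_S(v')\le d_S(w_k)\le d_S(y)+\|y-w_k\|$, the proof is complete. ∎

Here is the main result. The function $\vartheta$ is that of (10), so that $\vartheta(t)=t^{o(1)}$ as $t\to+\infty$.

**THEOREM 3.5.** *Suppose that (5) and Condition 3.1 hold. Let $(x_n)_{n\ge0}$ be generated by (3) with the matrix and caps of Definition 2.3 and with $e_n\equiv0$. Set $d_0=d_S(x_0)$. Then:*

(i) *For every $n\ge1$,*

$$
\min_{0\le k\le n}D(\overline x_k)\le\frac{\vartheta(n)^2d_0^2}{n^2}.
$$

(ii) *Suppose that, for some $\kappa\ge1$, $d_S^2\le\kappa^2D$ on the closed ball of radius $d_0$ centered at the projection of $x_0$ onto $S$. Then there exists $x\in S$ such that*

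$$
(\forall n\in\mathbb N)\quad\max\{\|\overline x_n-x\|,\|x_{n+1}-x\|\}\le2^{\,1-\lfloor n/\nu\rfloor}d_0,\qquad\text{where}\quad\nu=4\kappa\,\vartheta(4\kappa).
$$

*Proof.* (i): Let $j$ be the largest index such that $\nu_j\le n$, and set $j=0$ if there is none. By Lemma 2.4,

$$
\mu_j\le n<\nu_{j+1}\le\mu_j\vartheta(n).
$$

It therefore suffices to find $k\le n$ with $D(\overline x_k)\le d_0^2/\mu_j^2$. If $j=0$, take $k=0$ and use (6). If $j\ge1$, a cycle of order $j$ is completed within the first $n$ evaluations. Its output is the mean at which the next cycle begins, so Proposition 3.4 supplies $k$.

(ii): Let $j$ be the smallest index such that $\mu_j\ge4\kappa$. Then $j\ge1$ and $\nu_j\le\mu_{j-1}\vartheta(\mu_{j-1})\le\nu$. All the means lie in the stated ball. Hence (20) shows that every cycle of order $j$ satisfies

$$
d_S(v')\le\kappa d/\mu_j+d/4\le d/2.
$$

Let $v$ be the output of the last cycle completed within the first $n$ evaluations, or $x_0$ if there is none. By Lemma 2.4, $d_S(v)\le2^{-\lfloor n/\nu\rfloor}d_0$. For every $k\ge n$, the points $\overline x_k$ and $x_{k+1}$ lie in the closed ball of radius $d_S(v)$ centered at the projection of $v$ onto $S$. Both sequences therefore converge to a common point $x\in S$ in that ball, and the estimate follows. ∎

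The nested matrix is not concentrating, so [8, Thm. 3.5] does not apply to it. Indeed, the last evaluation of a routine of depth $l\ge1$ is never used, and infinitely many columns of $A$ vanish. The sequence equal to $0$ at those indices and to $1$ elsewhere violates [8, Def. 2.1]. Nevertheless, convergence in the presence of errors holds in the following form, without Condition 3.1.

**THEOREM 3.6.** *Suppose that (5) holds, that $\sum_{n\ge0}\|e_n\|<+\infty$, and that $y\in S$ whenever $y_k\rightharpoonup y$ and $D(y_k)\to0$. Let $n_k$ be the index at which the $k$th cycle begins, and set $v_k=\overline x_{n_k}$. Then:*

(i) *$D(v_k)\to0$ and $(v_k)_{k\ge0}$ converges weakly to a point $x\in S$.*

(ii) *If $(v_k)_{k\ge0}$ has a strong cluster point, then $x_n\to x$.*

*Proof.* Take $z\in S$ and set $\varepsilon_k=\sum_{n_k\le n<n_{k+1}}\|e_n\|$. For $n_k<n\le n_{k+1}$, the mean $\overline x_n$ is a convex combination of $x_{n_k+1},\dots,x_n$. By (6) and induction on $n$,

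$$
\max\{\|x_n-z\|,\|\overline x_n-z\|\}\le\big(\|v_k-z\|^2-D(v_k)\big)^{1/2}+\varepsilon_k.\tag{22}
$$

Taking $n=n_{k+1}$ shows that $(\|v_k-z\|)_{k\ge0}$ converges and that $D(v_k)\to0$. All weak sequential cluster points of $(v_k)_{k\ge0}$ thus lie in $S$, and Opial's lemma [4, Lem. 2.47] gives (i). Under the assumption of (ii), $\|v_k-x\|\to0$, and (22) with $z=x$ gives $x_n\to x$. ∎

## 4. APPLICATIONS

### 4.1. Mean iterations for convex feasibility

Let $(R_i)_{i\in I}$ be a finite family in $\mathfrak T$ with a common fixed point, and define $G$, $D$, and $L$ by (1). For every common fixed point $z$, we have $\langle x-z\mid x-R_ix\rangle\ge\|x-R_ix\|^2$. Summing these inequalities shows that (5) holds with $S=\bigcap_{i\in I}\operatorname{Fix}R_i$. The convexity of $\|\cdot\|^2$ gives $L\ge1$.

**COROLLARY 4.1.** *Let $(x_n)_{n\ge0}$ be generated by (3) in this setting. Then:*

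(i) *Suppose that the errors are absolutely summable and that each $R_i-\mathrm{Id}$ is demiclosed at $0$. Then $(\overline x_{n_k})_{k\ge0}$ converges weakly to a point in $S$. If in addition one of the operators is demicompact at $0$, then $(x_n)_{n\ge0}$ converges strongly to that point.*

(ii) *Suppose that $e_n\equiv0$ and that each $R_i$ is the proximity operator of a proper lower semicontinuous convex function $\varphi_i$. Then both assertions of Theorem 3.5 hold.*

*Proof.* (i): The condition $D(y_k)\to0$ is equivalent to $R_iy_k-y_k\to0$ for every $i\in I$. Apply Theorem 3.6.

(ii): The points of $S$ minimize every $\varphi_i$, so we may assume that $\min\varphi_i=0$. The Moreau envelope

$$
f_i\colon x\mapsto\varphi_i(R_ix)+\|x-R_ix\|^2/2
$$

is convex and has the nonexpansive gradient $\mathrm{Id}-R_i$ [4, Chap. 12]. Hence $f=\sum_{i\in I}\omega_if_i$ satisfies Condition 3.1. ∎

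**EXAMPLE 4.2** (projectors). If $\varphi_i$ is the indicator function of $S_i$, then $D=\sum_{i\in I}\omega_id_{S_i}^2$ and we obtain (4). The hypothesis of Theorem 3.5(ii) is then linear regularity of $(S_i)_{i\in I}$ on a ball.

**REMARK 4.3.** The point $T_h\overline x_n$ lies on the segment between $\overline x_n$ and $T\overline x_n$. In the exact case, the same means are therefore produced by Mann's original recursion $x_{n+1}=T\overline x_n$ with Pierra's uncapped operator. The rows of the matrix must then be computed from the previously observed values of $L$.

### 4.2. Mean Polyak iterations

**COROLLARY 4.4.** *Let $\varphi\colon\mathcal H\to\mathbb R$ be convex with a $\beta$-Lipschitz gradient, where $\beta>0$, and suppose that $\min\varphi=0$. With the matrix and caps of Definition 2.3, iterate*

$$
x_{n+1}=\overline x_n-\min\Big\{\frac{h_n}{2\beta},\frac{\varphi(\overline x_n)}{\|\nabla\varphi(\overline x_n)\|^2}\Big\}\nabla\varphi(\overline x_n),
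$$

*with $x_{n+1}=\overline x_n$ if $\nabla\varphi(\overline x_n)=0$. Then, with $S=\operatorname{Argmin}\varphi$,*

$$
(\forall n\ge1)\quad\min_{0\le k\le n}\varphi(\overline x_k)\le\frac{2\beta\,\vartheta(n)^2d_S(x_0)^2}{n^2}.
$$

*Proof.* Set $f=\varphi/(2\beta)$ and $G=\nabla f$. Let $L=f/\|\nabla f\|^2$ outside $S$ and $L=1$ on $S$, so that $D=f$. The inequality $\|\nabla\varphi\|^2\le2\beta\varphi$ gives $L\ge1$, and convexity gives (5). Apply Theorem 3.5(i). ∎

## 5. LOWER BOUNDS

In this section, $G$, $D$, and $L$ are given by (1) for the projectors onto two sets, with equal weights. The integer $N\ge1$ is fixed, and $d_0=d_S(x_0)$. The first item below is Nesterov's worst-case example [19, Sec. 2.1.2], written for projectors.

**PROPOSITION 5.1.** *Consider iterations $x_{n+1}=\overline x_n-t_nG\overline x_n$, with arbitrary convex means $\overline x_n$ and steps $t_n\ge0$.*

(i) *There exist two affine subspaces of $\mathbb R^{N+1}$ and a point $x_0\notin S$ such that $D(\overline x_n)\ge d_0^2/(4(N+1)^2)$ for every $n\le N$.*

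(ii) *Given $h\ge1$, there exist two lines in $\mathbb R^2$ and a point $x_0\notin S$ such that $D(\overline x_n)\ge d_0^2/(8hN)$ for every $n\le N$, provided that all the steps are at most $h$.*

*Proof.* (i): Let $S_1$ be defined by $\xi_1=1$ and $\xi_k=\xi_{k+1}$ for even $k\le N$. Let $S_2$ be defined by $\xi_k=\xi_{k+1}$ for odd $k\le N$. Take $x_0=0$, so that $d_0^2=N+1$. By induction, $\overline x_n$ is supported on the first $n$ coordinates. Thus $\xi_{N+1}=0$ for $n\le N$, and

$$
4D(\overline x_n)\ge(1-\xi_1)^2+\sum_{k=1}^N(\xi_k-\xi_{k+1})^2\ge\frac1{N+1}.
$$

(ii): Take the lines through $0$ at angles $\pm\psi$ to the first axis, where $\sin^2\psi=1/(2hN)$, and let $x_0=(1,0)$. Then $G(\xi,0)=(\xi\sin^2\psi,0)$ and $D(\xi,0)=\xi^2\sin^2\psi$. By induction, the first coordinate of $\overline x_n$ lies in $[1-n/(2N),1]$. ∎

We finally examine the uncapped algorithm of [8, Eq. (32)] with an arbitrary averaging matrix, namely

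$$
x_{n+1}=\overline x_n+\lambda_n(T\overline x_n-\overline x_n).\tag{23}
$$

For $0\le k<n$, define recursively

$$
\gamma_{n,k}=\alpha_{n,k+1}+\sum_{q=k+2}^n\alpha_{n,q}\gamma_{q-1,k}.
$$

By induction, $\gamma_{n,k}\in[0,1]$ and

$$
\overline x_n=x_0+\sum_{k=0}^{n-1}\gamma_{n,k}(x_{k+1}-\overline x_k).\tag{24}
$$

Thus $\gamma_{n,k}$ is the fraction of the $k$th step retained in the $n$th mean. The condition $\inf\gamma_{n,k}\ge c>0$ holds in the following cases.

- The matrix is segmenting [8, Eq. (7)] with $\alpha_{n,n}\ge c$. Then $\gamma_{n,k}=\alpha_{k+1,k+1}$. This includes the identity matrix and geometric averages.
- The matrix is a moving average [8, Eq. (21)] with all weights at least $c$. Then either $\alpha_{n,k+1}\ge c$, or $\gamma_{n,k}$ is an average of earlier values $\gamma_{q-1,k}$.

The proof below uses the resisting oracle technique of [18].

**THEOREM 5.2.** *Let $b$ and $c$ lie in $]0,1]$ and suppose that $\gamma_{n,k}\ge c$ for all $0\le k<n$. Let $\lambda_n\in[b,2]$ be chosen by any deterministic rule from the projections of $\overline x_0,\dots,\overline x_n$. Then there exist two closed convex sets in $\mathbb R^{N+3}$ with nonempty intersection, and a point $x_0\notin S$, such that (23) satisfies*

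$$
(\forall n\le N)\quad D(\overline x_n)\ge\frac{b^2c^2d_0^2}{512(N+1)}.
$$

*Proof.* Set $a=bc$, $\beta=a/8$, and $\Lambda=16/a^2$. Define $\eta>0$ by $\eta^2(1+\beta^2)=1/(\Lambda-1)$. Let $(u_k)_{-1\le k\le N}$ be an orthonormal basis of $\mathbb R^{N+2}$, and set

$$
g_n=\eta(\beta u_{n-1}-u_n)\qquad(0\le n\le N).
$$

Run (23) in $\mathbb R^{N+2}\times\mathbb R$ from $x_0=0$. At the mean $\overline x_n=(y_n,0)$, declare the two projections to be $(p_n,\pm1)$, where $p_n=y_n-g_n$. Then

$$
G\overline x_n=(g_n,0),\qquad D(\overline x_n)=1+\|g_n\|^2,\qquad L(\overline x_n)=\Lambda.
$$

We shall exhibit sets that have these projections.

By (24), $p_q=-\sum_kt_{q,k}g_k$, where $t_{q,k}=\gamma_{q,k}\lambda_k\Lambda\in[a\Lambda,2\Lambda]$ for $0\le k<q$, $t_{q,q}=1$, and $t_{q,k}=0$ otherwise. Therefore $-\langle g_n\mid p_q\rangle=\eta^2r_{q,n}$, where

$$
r_{q,n}=(1+\beta^2)t_{q,n}-\beta(t_{q,n-1}+t_{q,n+1}).
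$$

Clearly $r_{n,n}\le2$. If $q>n$, then $r_{q,n}\ge a\Lambda-4\beta\Lambda=8/a\ge2$. If $q<n$, then $r_{q,n}\ge-\beta$, while

$$
r_{n,n}\le1+\beta^2-\beta a\Lambda=\beta^2-1\le-\beta.
$$

In all cases $r_{q,n}\ge r_{n,n}$, i.e., $\langle g_n\mid p_q-p_n\rangle\le0$.

Now define

$$
\ell_n=1+\langle g_n\mid\cdot-p_n\rangle,\qquad\varphi=\max_{0\le n\le N}\ell_n,\qquad S_\pm=\{(y,\xi)\mid\pm\xi\ge\varphi(y)\}.
$$

We have just shown that $\varphi(p_n)=1$, so $(p_n,1)\in S_+$. For every $(y,\xi)\in S_+$,

$$
\big\langle(y_n,0)-(p_n,1)\mid(y,\xi)-(p_n,1)\big\rangle=\ell_n(y)-\xi\le0.
$$

Hence $(p_n,1)$ is the projection of $\overline x_n$ onto $S_+$. By symmetry, $(p_n,-1)$ is its projection onto $S_-$.

Finally, set $z=(4/\eta)\sum_{k=0}^Nu_k$. For every $n\le N$,

$$
\ell_n(z)\le1-4(1-\beta)+2\eta^2\le0,
$$

so $(z,0)\in S_+\cap S_-$. Consequently,

$$
d_0^2\le16(N+1)/\eta^2\le32\Lambda(N+1)=512(N+1)/a^2.
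$$

Since $D(\overline x_n)\ge1$, the result follows. ∎

Theorem 5.2 does not cover every concentrating matrix, nor relaxations that approach zero. Whether a concentrating matrix can attain (4) remains open.
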